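\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Rob}{R_{\mathrm{ob}}}
\newcommand{\Rad}{R_{\mathrm{ad}}}
\newcommand{\rev}[1]{\overleftarrow{#1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Bandit Regret Against General Comparators Depends on\\ the Order of the Rounds: The Sharp Exponent Is $4/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study adversarial bandits against an arbitrary known class of comparator sequences, and ask whether the complexity of the class determines the minimax regret. With full feedback and two arms, the minimax regret is a Rademacher average, so it does not change when the rounds are permuted. We show that bandit feedback breaks this symmetry by a polynomial factor, and we find the exact exponent. There is a two-armed class with minimax regret $\tilde O(\sqrt T)$ whose sequences, read backwards, have minimax regret $\Omega(T^{2/3})$. Conversely, a class with minimax regret $R$ in one order has minimax regret $\tilde O(\min\{R^{4/3},(TR^2)^{1/3}\})$ in every order, and time reversal attains this bound for every $R$ up to logarithmic factors. These results hold against adaptive adversaries for any number of arms, and against oblivious adversaries for any fixed number of arms. Hence no covering number, combinatorial dimension or other order-blind complexity characterizes bandit regret. For a fixed number of arms, the best such guarantee loses a factor $T^{1/6}$ up to logarithms, and exponential weights over a cover attains it.
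\end{abstract}

\section{Introduction}

\subsection{Preliminaries}
An online learner selects one of $M$ arms in each of $T$ rounds and is compared with a class $\cS$ of arm sequences. Fixed, switching, periodic and contextual comparators are all of this form, the last when the contexts are known in advance. The usual analysis assigns a complexity $W$ to the class, such as $\log|\cS|$ or the metric entropy at a suitable scale. Exponential weighting then has regret of order $\sqrt{WT}$ under full feedback \cite{cesabook} and $\sqrt{MWT}$ under bandit feedback \cite{auer}, plus any approximation error.

Gokcesu and Gokcesu \cite{gokcesu} develop this approach into one framework for general comparators and both feedback models. They motivate it by minimax rates expressed through the complexity of the competition. This raises a basic question. Is there a notion of complexity that gives the minimax regret of \emph{every} class?

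Under full feedback the answer is yes. For two arms labeled $0$ and $1$, the minimax regret equals
\begin{equation}\label{eq:rad}
\E\max_{s\in\cS}\sum_{t=1}^T\varepsilon_ts_t,
\end{equation}
where the $\varepsilon_t$ are independent uniform signs \cite{cesa1999}, \cite[Ch.~8]{cesabook}. This quantity is \emph{order-blind}: it is unchanged if the coordinates of all comparators are permuted in the same way. So are the cardinality of the class, its covering and bracketing numbers, and its VC, Littlestone, star and eluder dimensions as a class of functions of the round. We show that under bandit feedback no order-blind quantity can work, and we determine how far off the best one is.

\subsection{Comparisons}
For losses of unit range, the bandit guarantee of \cite{gokcesu} is $\tilde O(\sqrt{MWT})$. Its $W$ depends on a design of transition weights. The best value that is valid for the whole class lies between $\log|\cS|$ and $2\log|\cS|$, so it is order-blind up to a constant.

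In the worst case over $N\ge 2M$ experts, the minimax bandit regret is of order $\sqrt{MT\log(N/M)}$ for large $T$ \cite{kale,ito,chase}. The lower bounds there use specially built advice, and do not give the regret of a prescribed class.

Guarantees for a prescribed class are known in terms of its cardinality \cite{syrgkanis}, its Rademacher complexity \cite{bistro} and its metric entropy \cite{chaining,surrogate}. They are generally worse than their full feedback counterparts. Our results show that a polynomial loss is unavoidable for any bound in these terms.

The effect of ordering has been studied for mistake bounds with full feedback and realizable labels \cite{bendavid,hanneke}. We know of no earlier polynomial separation between two orders of the same class for bandit regret, and of no earlier sharp limit on such separations.

\subsection{Contributions}
Let $\Rob$ and $\Rad$ be the minimax bandit regrets against oblivious and adaptive adversaries. Let $\pi\cS$ be the class $\cS$ with its rounds permuted by $\pi$, and let $\rev\cS$ be its time reversal. Throughout, $C$ denotes universal constants.

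First, for every $3\le K\le T$ we construct a two-armed class with
\[
\Rad(\cS)\le CK\log^{3/2}T,\qquad \Rob(\rev\cS)\ge\tfrac1{96}\min\{K^{4/3},(TK^2)^{1/3}\}
\]
(Theorem~\ref{thm:rev}). The upper bound holds against the stronger adversary and the lower bound against the weaker one. The choice $K=\sqrt T$ gives the rates $\sqrt T$ and $T^{2/3}$.

Second, we show that nothing worse can happen. For every $M$, $\cS$ and $\pi$,
\begin{align*}
\Rad(\pi\cS)&\le C\min\{\Rob(\cS)^{4/3},\,(MT\,\Rob(\cS)^2)^{1/3}\},\\
\Rad(\pi\cS)&\le C\,(T\,\Rad(\cS)^2)^{1/3}\log^{5/3}T
\end{align*}
(Theorems~\ref{thm:ob} and~\ref{thm:ad}). The first bound is attained by exponential weights over a cover. Thus that algorithm is optimal up to the power $4/3$ for every class, and no order-blind guarantee has a smaller exponent. With $\pi$ the identity, the same bound shows that adaptivity of the adversary raises the minimax regret to at most the power $4/3$.

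\subsection{Organization}
\begin{itemize}
\item Section~\ref{sec:problem} defines the game.
\item Section~\ref{sec:method} presents two learners and the extremal class.
\item Section~\ref{sec:regret} proves the lemmas that hold for all classes.
\item Section~\ref{sec:any} bounds the effect of an arbitrary reordering.
\item Section~\ref{sec:rev} shows that time reversal attains these bounds.
\end{itemize}

\section{Problem Description}\label{sec:problem}
Let $M,T\ge2$. The learner knows a class $\cS\subseteq\{1,\dots,M\}^T$ with at least two elements. In round $t$, the adversary sets losses $l_t\in[0,1]^M$. The learner draws an arm $i_t$ from a distribution determined by the history $H_{t-1}=(i_\tau,l_{\tau,i_\tau})_{\tau<t}$ and its private randomness, and observes only $l_{t,i_t}$. As in \cite{gokcesu}, its expected regret against $s\in\cS$ is
\[
\E\sum_{t=1}^T(l_{t,i_t}-l_{t,s_t}).
\]
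An oblivious adversary fixes all losses in advance. An adaptive adversary may let $l_t$ depend on $i_1,\dots,i_{t-1}$ and on its own randomness. We define $\Rob(\cS)$ and $\Rad(\cS)$ as the infimum over learners of the supremum of the expected regret over $s\in\cS$ and adversaries of the given type. By averaging, a learner's guarantee also holds when the adversary and the comparator are drawn jointly at random before the game.

For a permutation $\pi$, let $\pi\cS=\{(s_{\pi(1)},\dots,s_{\pi(T)}):s\in\cS\}$. The choice $\pi(t)=T+1-t$ gives $\rev\cS$. The learner always knows the order and may be designed for it.

We have
\begin{equation}\label{eq:basic}
\tfrac12\le\Rob(\cS)\le\Rad(\cS)\le T.
\end{equation}
For the first inequality, take a round in which two comparators differ, and set all losses in the other rounds to zero. One of the two arms is drawn with probability at most $1/2$. Give it loss $0$ and give all other arms loss $1$.

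\begin{remark}\label{rem:finite}
It suffices to consider losses in $\{0,1\}$. A learner designed for such losses can replace each observed loss $l$ by a Bernoulli variable of mean $l$. It then effectively plays against an adversary of the same type that rounds all losses independently, and the expected regret is the same. With binary losses, both players have finitely many deterministic strategies. Hence optimal learners exist and von Neumann's minimax theorem applies.
\end{remark}

\section{The Algorithms}\label{sec:method}

\subsection{Exponential Weights over a Cover}
Let $\cN$ be a nonempty set of arm sequences, not necessarily contained in $\cS$. Let $\rho(\cN)$ be the largest Hamming distance from an element of $\cS$ to $\cN$. Let $M_t$ be the number of distinct arms that $\cN$ uses in round $t$, and let $D(\cN)=\sum_{t:M_t\ge2}M_t$. We define the order-blind complexity
\[
U(\cS)\triangleq\min_{\cN}\Big\{\rho(\cN)+\sqrt{2D(\cN)\log|\cN|}\Big\}.
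\]
The following is the standard guarantee of Exp4 \cite{auer,bubeck}.

\begin{lemma}\label{lem:exp}
For every $\pi$, we have $\Rad(\pi\cS)\le U(\cS)$.
\end{lemma}
\begin{proof}
Since $U(\pi\cS)=U(\cS)$, we may take $\pi$ to be the identity. If $M_t=1$, play the common arm of $\cN$ and make no update. In the other rounds, follow $s'\in\cN$ with probability proportional to $\exp(-\eta\sum_{\tau<t}\hat l_{\tau,s'_\tau})$. Here $\hat l_{t,m}=l_{t,m}\one\{i_t=m\}/q_{t,m}$, and $q_t$ is the resulting distribution of $i_t$. The estimates are nonnegative, so over these rounds
\[
\sum_{t,m}q_{t,m}\hat l_{t,m}-\sum_t\hat l_{t,s'_t}\le\frac{\log|\cN|}{\eta}+\frac\eta2\sum_{t,m}q_{t,m}\hat l_{t,m}^2 ,
\]
where $m$ ranges over the arms used by $\cN$. The estimates are unbiased on these arms, and the last sum has expectation at most $D(\cN)$. Optimize $\eta$. Passing from $\cN$ to $\cS$ costs at most $\rho(\cN)$.
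\end{proof}

\subsection{Posterior Sampling}
Our other upper bounds use minimax duality and Thompson sampling, following \cite{russo,bdkp,lattimore}. A \emph{prior} is a joint distribution of a comparator $S\in\cS$ and a deterministic adaptive adversary with binary losses. Given a prior, posterior sampling draws $i_t=m$ with probability $q_{t,m}=\Pp(S_t=m\mid H_{t-1})$.

We call a pair $c=(t,m)$ a \emph{cell}, and identify a comparator with the set of its $T$ cells. A subscript $t$ on $\E$, $\Pp$ or $\Cov$ denotes conditioning on $H_{t-1}$. Put
\[
X_c\triangleq\one\{c\in S\},\qquad \gamma_c\triangleq-\Cov_t(X_c,l_c).
\]

\begin{lemma}\label{lem:dual}
There is a prior for which posterior sampling satisfies $\Rad(\cS)\le\E\sum_c\gamma_c$.
\end{lemma}
\begin{proof}
By Remark~\ref{rem:finite}, there is a prior under which every learner has expected regret at least $\Rad(\cS)$. Given $H_{t-1}$, the regret of posterior sampling in round $t$ has mean $\sum_m(q_{t,m}\E_tl_{t,m}-\E_t[X_{t,m}l_{t,m}])=\sum_m\gamma_{t,m}$.
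\end{proof}

\subsection{The Extremal Competition Class}\label{sec:class}
Label two arms $0$ and $1$. Let $n\le h$ be powers of two with $h\ge2$, and let $B=nh$. There are $nB$ rounds, divided into $n$ \emph{blocks} of length $B$. Each block is divided into $h$ \emph{cycles} of length $n$. We use two ingredients.
\begin{itemize}
\item \emph{Signatures.} Let $u_{j,r}\in\{0,1\}$, for $1\le j,r\le n$, be such that $((-1)^{u_{j,r}})$ is a Hadamard matrix.
\item \emph{Codewords.} Index the positions of a block by the field $\mathbb F_B$. Fix $\chi:\mathbb F_B\to\{0,1\}$ that takes both values equally often and has $\chi(0)=0$. A polynomial $P$ over $\mathbb F_B$ of degree less than $h$ gives the codeword $(\chi(P(x)))_{x\in\mathbb F_B}$. By interpolation, any $h$ bits of the codeword of a uniformly random $P$ are independent and fair \cite{joffe}.
\end{itemize}
The class $\cS_{n,h}$ has a comparator for each pair $(j,P)$ with $1\le j\le n$. In block $i$, this comparator plays
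\[
\begin{cases}
\text{arm $u_{j,r}$ in the $r$th round of each cycle},& i<j,\\
\text{the codeword of $P$},& i=j,\\
\text{arm $0$ throughout},& i>j.
\end{cases}
\]

The two directions differ in the price of exploration. Backwards, every comparator waits on arm $0$ until its own block. The adversary can then make arm $1$ expensive at no cost to the waiting comparators, and the learner must pay to inspect every block. Forwards, the waiting comparators are spread over both arms by their signatures. A learner that follows them explores the current block for free.

\section{Expected Cumulative Regret Analysis}\label{sec:regret}

\subsection{Notations and Definitions}
\begin{enumerate}
\item For a random comparator $S$, we write $p_c\triangleq\Pp(c\in S)$. Thus $\sum_cp_c=T$.
\item For $c=(t,m)$, we write $q_c\triangleq\E_tX_c$. Thus $\E q_c=p_c$.
\item $g_c(Y)\triangleq\E_t[l_c\mid Y]-\E_tl_c\in[-1,1]$. If $Z$ is a function of $Y$, then $\Cov_t(Z,l_c)=\E_t[Zg_c(Y)]$.
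\item $I(\cdot\,;\cdot)$ is mutual information, $\KL$ is relative entropy, and $\log$ is the natural logarithm.
\item A \emph{description} of $S$ is a finite-valued random variable $Y$ generated from $S$ alone, with fresh randomness. By data processing, $I(Y;H_T)\le I(S;Y)$.
\end{enumerate}

\subsection{Useful Lemmas}
The first two lemmas concern posterior sampling under an arbitrary prior. The first is the information inequality of \cite{russo}. The second adapts the rate-distortion idea of \cite{dong} to a set of cells.

\begin{lemma}\label{lem:info}
For every description $Y$, we have $\E\sum_cq_c\E_t[g_c(Y)^2]\le\frac12I(S;Y)$.
\end{lemma}
\begin{proof}
Given $H_{t-1}$, the arm $i_t$ is independent of $(Y,l_t)$. Hence the information that round $t$ carries about $Y$ is $\sum_mq_{t,m}I_t(Y;l_{t,m})$, where $I_t$ is computed given $H_{t-1}$. Pinsker's inequality gives $I_t(Y;l_c)\ge2\E_t[g_c(Y)^2]$. Sum over $t$ by the chain rule.
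\end{proof}

\begin{lemma}\label{lem:group}
For every description $Y$ and every fixed set $A$ of cells,
\[
\E\sum_{c\in A}\gamma_c\le6\sum_{c\in A}\E\Var(X_c\mid Y)+\sqrt{|A|\,I(S;Y)}.
\]
\end{lemma}
\begin{proof}
Let $\hat X_c=\E[X_c\mid Y]$ and $e_c=\E_t|X_c-\hat X_c|$. Then $\E e_c=2\E\Var(X_c\mid Y)$ and
\[
\gamma_c\le e_c+\E_t\big[\hat X_c\,|g_c(Y)|\big].
\]
If $\E_t\hat X_c\le2q_c$, the last term is at most $\sqrt{2q_c\E_t[g_c(Y)^2]}$ by Cauchy--Schwarz. Otherwise it is at most $\E_t\hat X_c\le2(\E_t\hat X_c-q_c)\le2e_c$. In both cases, $\gamma_c\le3e_c+\sqrt{2q_c\E_t[g_c(Y)^2]}$. Sum over $A$, and apply Cauchy--Schwarz and Lemma~\ref{lem:info}.
\end{proof}

The next three lemmas go in the opposite direction. Each turns a regret guarantee in one order into an order-blind property of the class. The first shows that a class with regret $R$ nearly lives on $O(R^2)$ cells besides those of one comparator. It combines an optimal design argument in the style of \cite{kiefer} with the change of measure of \cite{auer}.

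\begin{lemma}\label{lem:cells}
Let $R=\Rob(\cS)$ and $s^0\in\cS$. There is a set $A$ of at most $160R^2$ cells such that every $s\in\cS$ has at most $32R$ cells outside $A\cup s^0$.
\end{lemma}
\begin{proof}
Let $\lambda=5R$. Choose the distribution $\mu$ of $S$ to maximize $\sum_{c\notin s^0}\log(1+\lambda p_c)$. Put $\delta_c=1/(1+\lambda p_c)$ for $c\notin s^0$, put $\delta_c=0$ for $c\in s^0$, and let $G=\sum_cp_c\delta_c$. First-order optimality gives
\begin{equation}\label{eq:design}
\sum_{c\in s}\delta_c\le G\quad\text{for all }s\in\cS,\qquad\text{with equality if }\mu(s)>0.
\end{equation}

We claim that $G\le16R$. Fix an optimal learner. Under $\Pp^0$, let the losses be independent Bernoulli variables with means $\frac12+\frac14\delta_c$. The regret against $s^0$ gives
\begin{equation}\label{eq:budget}
\E^0\sum_t\delta_{t,i_t}\le4R.
\end{equation}
Under $\Pp^s$, change the means on the cells of $s$ to $\frac12-\frac14\delta_c$. For $0\le x\le\frac14$, the relative entropy between Bernoulli laws with means $\frac12+x$ and $\frac12-x$ is $2x\log\frac{1+2x}{1-2x}\le9x^2$. By the chain rule, the inequality $p_c\delta_c\le1/\lambda$ and \eqref{eq:budget}, the laws of the history satisfy
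\[
\sum_s\mu(s)\KL(\Pp^0\|\Pp^s)\le\frac9{16}\,\E^0\sum_tp_{t,i_t}\delta_{t,i_t}^2\le\frac{9R}{4\lambda}<\frac12 .
\]
By Pinsker's inequality, there is an $s$ with $\mu(s)>0$ for which these two laws are within total variation $1/2$.

Let $Z=\sum_t\delta_{t,s_t}\one\{i_t=s_t\}$. By \eqref{eq:design}, $Z\in[0,G]$, and the regret against $s$ under $\Pp^s$ is at least $\frac14(G-\E^sZ)$. By \eqref{eq:budget}, $\E^0Z\le4R$. Therefore
\[
G\le4R+\E^sZ\le4R+\E^0Z+G/2\le8R+G/2,
\]
which proves the claim.

Let $A=\{c\notin s^0:p_c\ge1/\lambda\}$. Each cell of $A$ contributes at least $1/(2\lambda)$ to $G$, so $|A|\le2\lambda G\le160R^2$. Each cell outside $A\cup s^0$ has $\delta_c>1/2$. By \eqref{eq:design}, a comparator has at most $2G\le32R$ such cells.
\end{proof}

We next use Sudakov minoration for Bernoulli processes \cite[Sec.~6.4]{talagrand}. It states that there is a universal $L\ge1$ with the following property. If $v^1,\dots,v^N\in[-1,1]^d$ are at pairwise Euclidean distance at least $a$, then
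\[
\E\max_j\sum_{k=1}^d\varepsilon_kv^j_k\ge L^{-1}\min\{a\sqrt{\log N},\,a^2\}.
\]

\begin{lemma}\label{lem:sudakov}
Let $R=\Rob(\cS)$ and $\rho>LR$. There is a set $\cN\subseteq\cS$ with $\rho(\cN)\le\rho$ and $\log|\cN|\le2L^2R^2/\rho$.
\end{lemma}
\begin{proof}
Let $\cN$ be a maximal subset of $\cS$ with pairwise Hamming distances greater than $\rho$. Then $\rho(\cN)\le\rho$. With the random losses $l_c=(1-\varepsilon_c)/2$, every learner has expected loss $T/2$. Hence $\E\max_{s\in\cN}\sum_{c\in s}\varepsilon_c\le2R$. The indicator vectors of the elements of $\cN$ are $\sqrt{2\rho}$-separated, so $\min\{\sqrt{2\rho\log|\cN|},2\rho\}\le2LR$. Since $\rho>LR$, the minimum is the first term.
\end{proof}

Against adaptive adversaries we can say more: cells that are rarely used are proportionally cheaper to describe. This is what will remove the number of arms from the bound.

\begin{lemma}\label{lem:compress}
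Let $R=\Rad(\cS)$, let $S$ be a random element of $\cS$, and let $A$ be a set of cells with $p_c\le\theta$ for all $c\in A$, where $\theta>0$. For every $\delta\in(0,1]$ and integer $k\ge1$, there is a finite-valued $Y$, jointly distributed with $S$, such that
\[
I(S;Y)\le5k\theta\delta R,\qquad\sum_{c\in A}\E\Var(X_c\mid Y)\le\frac{8kR}\delta+2^{-k}|A|.
\]
\end{lemma}
\begin{proof}
We run $k$ games against fresh copies of an optimal learner, all with the same $S$. The variable $Y$ consists of the $k$ histories.

\emph{One game.} Let $Y'$ consist of the histories of the earlier games. The adversary knows $(S,Y')$, and the learner sees neither. In this proof, $H_t$ and $\E_t$ refer to the current game only. For $c=(t,m)$, define
\[
z_c=X_c-\E[X_c\mid Y',H_{t-1}],\qquad v_c=\E_t[z_c^2]=\E_t[X_cz_c]\le q_c .
\]
Call $c$ \emph{open} if $c\in A$ and $q_c\le2\theta$. This event is determined by $H_{t-1}$. The loss of an open cell is Bernoulli with mean
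\[
\frac12+b_c-\frac\delta4z_c,\qquad\text{where }\ b_c=\frac{\delta v_c}{16\theta}\le\frac18 .
\]
Every other cell has a fair Bernoulli loss, and we set $b_c=0$ there. This defines the game recursively in $t$.

Given $(Y',H_{t-1})$, the loss of any cell has mean $\frac12+b_c$, which depends only on $H_{t-1}$. Hence the new history $H_T$ is independent of $Y'$.

The learner's expected loss is $T/2+\E\sum_tb_{t,i_t}$. The expected loss of $S$ is $T/2+\E\sum_{c\text{ open}}(q_cb_c-\delta v_c/4)$, and $q_cb_c\le\delta v_c/8$ on open cells. The regret guarantee therefore gives
\begin{equation}\label{eq:onegame}
\E\sum_tb_{t,i_t}+\frac\delta8\,\E\sum_{c\text{ open}}v_c\le R.
\end{equation}

The relative entropy between Bernoulli laws with means $x$ and $y$ is at most $(x-y)^2/(y(1-y))$. So, conditionally on $Y'$, observing an open cell $c$ gives expected information about $S$ of at most
\[
\frac{\delta^2v_c/16}{15/64}=\frac{64}{15}\,\theta\delta b_c\le5\theta\delta b_c .
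\]
Other cells give no information, and neither does the choice of $i_t$. By the chain rule and \eqref{eq:onegame}, $I(S;H_T\mid Y')\le5\theta\delta R$.

\emph{All games.} Summing over the games proves the bound on $I(S;Y)$. Now fix $c\in A$. Since $\E q_c\le\theta$, Markov's inequality shows that $c$ is open in any given game with probability at least $1/2$. The $k$ histories are independent, so the probability that $c$ is never open is at most $2^{-k}$. Moreover, $Y$ determines the pair $(Y',H_{t-1})$ of each game. Hence, for each game,
\[
\E\big[\Var(X_c\mid Y)\one\{c\text{ open}\}\big]\le\E\big[v_c\one\{c\text{ open}\}\big].
\]
Sum over the games and over $c\in A$, and use \eqref{eq:onegame}.
\end{proof}

\section{Arbitrary Reordering}\label{sec:any}

\begin{theorem}\label{thm:ob}
For every class $\cS$ and permutation $\pi$, with $R=\Rob(\cS)$,
\[
\Rob(\pi\cS)\le\Rad(\pi\cS)\le U(\cS)\le C\min\{R^{4/3},(MTR^2)^{1/3}\}.
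\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:exp}, only the last inequality needs proof. Let $D=\min\{160R^2,MT\}$. By \eqref{eq:basic}, $D\ge R$. Thus $\rho=2L(DR^2)^{1/3}$ exceeds $LR$.

Take $\cN$ from Lemma~\ref{lem:sudakov}. Take $s^0$ and $A$ from Lemma~\ref{lem:cells}, and note that $|A|\le D$. In each element of $\cN$, replace every cell outside $A\cup s^0$ by the cell of $s^0$ in the same round. The resulting set $\cN'$ has $\rho(\cN')\le\rho+32R$. A round in which $\cN'$ uses $M_t\ge2$ arms contains at least $M_t-1\ge M_t/2$ cells of $A$, so $D(\cN')\le2D$. Therefore
\[
U(\cS)\le\rho+32R+\sqrt{8L^2DR^2/\rho}\le C(DR^2)^{1/3}.\qedhere
\]
\end{proof}

The first term of this bound involves neither $M$ nor $T$. If the guarantee in the original order holds against adaptive adversaries, then $M$ can also be removed from the second term.

\begin{theorem}\label{thm:ad}
For every class $\cS$ and permutation $\pi$, with $R=\Rad(\cS)$,
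\[
\Rad(\pi\cS)\le C(TR^2)^{1/3}\log^{5/3}T.
\]
\end{theorem}
\begin{proof}
Let $k=\lceil\log_2(2T^2)\rceil$. If $kR>T$, the claim follows from $\Rad(\pi\cS)\le T$. Otherwise, let $\delta=(kR/T)^{1/3}\le1$.

Take the prior of Lemma~\ref{lem:dual} for $\pi\cS$. Identify the comparators and cells of $\pi\cS$ with those of $\cS$. The conclusions of Lemmas~\ref{lem:cells} and~\ref{lem:compress} do not refer to the order, so we may apply them with the regret $R$ of the original order.

We have $\gamma_c\le q_c$, so $\E\gamma_c\le p_c$. By Lemma~\ref{lem:cells} and \eqref{eq:basic}, the cells with $p_c\le1/T$ contribute at most
\[
32R+(160R^2+T)/T\le194R .
\]

Divide the other cells into at most $k$ groups $A_\theta$, on which $\theta/2<p_c\le\theta$. Here $\theta$ ranges over the powers of two in $(1/T,1]$. Since $\sum_cp_c=T$, we have $|A_\theta|\le2T/\theta\le2^k$. For each group, Lemma~\ref{lem:compress} provides a conditional law of $Y$ given $S$, which we use to generate a description of $S$. By Lemma~\ref{lem:group},
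\[
\E\sum_{c\in A_\theta}\gamma_c\le\frac{48kR}\delta+6+\sqrt{\frac{2T}\theta\cdot5k\theta\delta R}\le C(kR)^{2/3}T^{1/3}.
\]
Summing over the groups completes the proof.
\end{proof}

\begin{corollary}\label{cor:ratio}
For every $M$, $\cS$ and $\pi$,
\[
U(\cS)\le C(MT)^{1/6}\,\Rob(\cS),\qquad\Rad(\pi\cS)\le C\,T^{1/6}(\log T)^{5/6}\,\Rad(\cS).
\]
\end{corollary}
\begin{proof}
For the first bound, take the geometric mean of the two terms in Theorem~\ref{thm:ob}. For the second, take the geometric mean of its first term and the bound of Theorem~\ref{thm:ad}, and use $\Rob\le\Rad$.
\end{proof}

\section{Time Reversal}\label{sec:rev}
We now analyze the class $\cS_{n,h}$ of Section~\ref{sec:class}.

\subsection{The Backward Direction}
The adversary hides a good comparator in one of many places, each of which is expensive to test. This principle also underlies the lower bounds of \cite{ito,chase,marinov}.

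\begin{lemma}\label{lem:back}
We have $\Rob(\rev{\cS_{n,h}})\ge nh/24$.
\end{lemma}
\begin{proof}
The blocks now arrive in the order $n,n-1,\dots,1$. Fix an optimal learner and let $R$ be its regret. Let $N_j$ be the number of times it draws arm $1$ in block $j$.

Under $\Pp^0$, arm $0$ always has loss $1/4$, and the losses of arm $1$ are independent fair bits. The comparator with $j=1$ and $P=0$ always plays arm $0$, so $\frac14\sum_j\E^0N_j\le R$. Fix a block $j$ with $\E^0N_j\le4R/n$.

Under $\Pp^1$, draw $P$ uniformly. Before block $j$, generate the losses as under $\Pp^0$. In block $j$, arm $0$ has loss $1/4$, and arm $1$ has loss $1-\chi(P(x))$ at position $x$. After block $j$, all losses are zero. This adversary is oblivious.

Any $h$ bits of the codeword are independent and fair. Hence every history up to the end of block $j$ with $N_j<h$ has the same probability under $\Pp^0$ and $\Pp^1$. In particular, the event $N_j\ge h$ has the same probability under both, and
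\[
\E^1N_j\le\E^0N_j+B\,\Pp^0(N_j\ge h)\le(1+B/h)\,\E^0N_j\le8R.
\]

Consider the regret against $(j,P)$ under $\Pp^1$. Before block $j$, this comparator plays arm $0$, so the expected regret there is nonnegative. In block $j$, its expected loss is $B/8$, while the learner loses at least $(B-N_j)/4$. Thus $R\ge B/8-2R$, which gives $R\ge B/24$.
\end{proof}

\subsection{The Forward Direction}
Let $\Lambda=\log_2B$ and $\beta=1/\sqrt{n\Lambda}\in[1/B,1]$. For a probability vector $w$ on $\{1,\dots,n\}$, define
\[
f_{i,r}(w)\triangleq\sum_{m=0}^1\frac{w_i}{\beta+w_i+\sum_{j>i}w_j\one\{u_{j,r}=m\}} .
\]
This compares the weight of the comparators that need exploration in block $i$ with the exploration that later comparators supply at position $r$ of a cycle. We bound its average by the decrease of a concave potential. Let $\Theta=\{\beta,2\beta,4\beta,\dots\}\cap(0,1]$ and
\[
\Phi_i(w)\triangleq\sum_{\theta\in\Theta}\log\Big(1+\sum_{j\ge i}\min\{w_j/\theta,1\}\Big).
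\]
Each $\Phi_i$ is concave. Since $|\Theta|\le2\Lambda$ and $1+n\le B$, we have $0=\Phi_{n+1}\le\dots\le\Phi_1\le2\Lambda^2$.

\begin{lemma}\label{lem:pot}
For every $w$ and $i$, we have $\frac1n\sum_{r=1}^nf_{i,r}(w)\le24\,(\Phi_i(w)-\Phi_{i+1}(w))$.
\end{lemma}
\begin{proof}
Choose $\theta\in\Theta$ with $\theta\le\max\{w_i,\beta\}<2\theta$. Put
\[
x_j=\min\{w_j/\theta,1\},\qquad\kappa=\sum_{j>i}x_j,\qquad\kappa_{r,m}=\sum_{j>i}x_j\one\{u_{j,r}=m\}.
\]
Then $w_i\le2\theta x_i$ and $\beta+w_i\ge\theta$, so $f_{i,r}(w)\le2x_i\sum_m(1+\kappa_{r,m})^{-1}$.

We have $\kappa_{r,0}+\kappa_{r,1}=\kappa$. Orthogonality of the signatures gives
\[
\frac1n\sum_r(\kappa_{r,0}-\kappa_{r,1})^2=\sum_{j>i}x_j^2\le\kappa .
\]
The larger of $\kappa_{r,0}$ and $\kappa_{r,1}$ is at least $\kappa/2$. By Chebyshev's inequality, the smaller is at least $\kappa/4$ except for a fraction $\min\{1,4/\kappa\}\le6/(2+\kappa)$ of the positions. Hence
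\[
\frac1n\sum_rf_{i,r}(w)\le2x_i\cdot\frac{2+4+6}{2+\kappa}\le\frac{24x_i}{1+\kappa+x_i}\le24\log\frac{1+\kappa+x_i}{1+\kappa}.
\]
The last logarithm is the contribution of $\theta$ to $\Phi_i(w)-\Phi_{i+1}(w)$. All other contributions are nonnegative.
\end{proof}

Lemma~\ref{lem:pot} holds the weights fixed during a cycle. The next lemma accounts for their movement.

\begin{lemma}\label{lem:stab}
For all probability vectors $w$ and $w'$, we have $f_{i,r}(w)\le4f_{i,r}(w')+4\KL(w\|w')/\beta$.
\end{lemma}
\begin{proof}
Let $d=\sum_j\big(\sqrt{w_j}-\sqrt{w_j'}\big)^2\le\KL(w\|w')$. Each of the two terms of $f_{i,r}(w)$ has the form $w_i/(\beta+y)$, where $y$ is the mass of $w$ on a set containing $i$. Let $y'$ be the mass of $w'$ on that set. If $d\ge\beta/2$, the term is at most $1\le2d/\beta$. Otherwise, $w_i\le2w_i'+2d$ and $\beta+y'\le\beta+2y+2d\le2(\beta+y)$. The term is then at most $4w_i'/(\beta+y')+2d/\beta$.
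\end{proof}

\begin{lemma}\label{lem:forward}
We have $\Rad(\cS_{n,h})\le400\,h\sqrt n\,\Lambda^{3/2}$.
\end{lemma}
\begin{proof}
Take the prior of Lemma~\ref{lem:dual}. Fix one representation $(j,P)$ of each comparator, and let $J$ be the index $j$ of $S$. Let $w_t$ be the distribution of $J$ given $H_{t-1}$. For a round $t$ at position $r$ of a cycle of block $i$, write $f_t=f_{i,r}$. For a cell $c=(t,m)$ of that round, split
\[
X_c=X_c\one\{J\ne i\}+X_c\one\{J=i\},
\]
and split $\gamma_c=\gamma_c'+\gamma_c''$ accordingly.

\emph{Learning the index.} The first part of $X_c$ is a function of $J$. Hence $\gamma_c'\le\sqrt{q_c\E_t[g_c(J)^2]}$. There are $2nB$ cells, so Cauchy--Schwarz and Lemma~\ref{lem:info} with $Y=J$ give
\begin{equation}\label{eq:coarse}
\E\sum_c\gamma_c'\le\sqrt{nB\log n}.
\end{equation}

\emph{Learning the codeword.} Let $x=\Pp_t(J=i,\,S_t=m)$ and $\Gamma=\E_t[g_c(S)^2]$. Then
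\[
\gamma_c''\le\min\{x,\sqrt{x\Gamma}\}\le\frac{2\beta x}{\beta+q_c}+\frac{q_c\Gamma}{4\beta}.
\]
For the second inequality, use the bound $x$ if $q_c\le\beta$, and use $\sqrt{x\Gamma}\le\beta x/q_c+q_c\Gamma/(4\beta)$ otherwise. We also have
\[
x\le w_{t,i},\qquad q_c\ge x+\sum_{j>i}w_{t,j}\one\{u_{j,r}=m\}.
\]
Thus $x/(\beta+q_c)$ is at most the term of $f_t(w_t)$ that corresponds to $m$. Apply Lemma~\ref{lem:info} with $Y=S$, and use $\log|\cS_{n,h}|\le\log(nB^h)\le2h\Lambda$. This gives
\begin{equation}\label{eq:fine}
\E\sum_c\gamma_c''\le\frac{h\Lambda}{4\beta}+2\beta\,\E\sum_tf_t(w_t).
\end{equation}

\emph{Freezing the weights.} Let $\bar t$ be the first round of the cycle that contains $t$. Then $\E\KL(w_t\|w_{\bar t})=I(J;H_{t-1}\mid H_{\bar t-1})$, which is at most the information about $J$ gained in the whole cycle. These gains sum to at most $\log n$, and each cycle has $n$ rounds. By Lemma~\ref{lem:stab},
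\begin{equation}\label{eq:freeze}
\E\sum_tf_t(w_t)\le4\,\E\sum_tf_t(w_{\bar t})+\frac{4n\log n}\beta .
\end{equation}

\emph{Telescoping.} Fix $1\le k\le h$, and let $w^{(i)}$ be the distribution of $J$ at the start of the $k$th cycle of block $i$. The sequence $w^{(1)},\dots,w^{(n)}$ is a martingale. By concavity, $\E\Phi_{i+1}(w^{(i+1)})\le\E\Phi_{i+1}(w^{(i)})$ for $i<n$. Lemma~\ref{lem:pot} now gives
\[
\E\sum_{i,r}f_{i,r}(w^{(i)})\le24n\sum_i\E\big[\Phi_i(w^{(i)})-\Phi_{i+1}(w^{(i)})\big]\le24n\,\E\Phi_1(w^{(1)})\le48n\Lambda^2 .
\]
Summing over $k$ yields $\E\sum_tf_t(w_{\bar t})\le48B\Lambda^2$. Together with \eqref{eq:coarse}--\eqref{eq:freeze},
\[
\Rad(\cS_{n,h})\le\sqrt{nB\log n}+\frac{h\Lambda}{4\beta}+384\,\beta B\Lambda^2+8n\log n .
\]
Since $B=nh$ and $n\le h$, these four terms are at most $1$, $\frac14$, $384$ and $8$ times $h\sqrt n\,\Lambda^{3/2}$, respectively.
\end{proof}

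\subsection{Tightness}

\begin{theorem}\label{thm:rev}
For every horizon $T$ and every real $K$ with $3\le K\le T$, there is a class $\cS\subseteq\{0,1\}^T$ such that
\[
\Rad(\cS)\le CK\log^{3/2}T,\qquad\Rob(\rev\cS)\ge\tfrac1{96}\min\{K^{4/3},(TK^2)^{1/3}\}.
\]
\end{theorem}
\begin{proof}
Let $T_0=\min\{T,K^2\}$, $n_0=(T_0/K)^{2/3}$ and $h_0=(K^4/T_0)^{1/3}$. Since $K\le T_0\le K^2$, we have $1\le n_0\le h_0$ and $h_0>2$. Moreover,
\[
n_0^2h_0=T_0,\qquad h_0\sqrt{n_0}=K,\qquad n_0h_0=(T_0K^2)^{1/3}.
\]
Round $n_0$ and $h_0$ down to powers of two $n$ and $h$. The class $\cS_{n,h}$ has $n^2h\le T$ rounds. Pad it to length $T$ with rounds in which all comparators play arm $0$. This changes no minimax regret, because the learner can play arm $0$ there and the adversary can set the losses to zero. Now apply Lemmas~\ref{lem:back} and~\ref{lem:forward}, using $nh\ge n_0h_0/4$ and $h\sqrt n\le K$.
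\end{proof}

The three theorems determine all pairs of rates that two orders of one class can have.

\begin{corollary}
Let $0\le a\le b\le1$. There are classes $\cS_T$ and permutations $\pi_T$ with $\Rad(\cS_T)=T^{a+o(1)}$ and $\Rad(\pi_T\cS_T)=T^{b+o(1)}$ if and only if
\[
b\le\varphi(a)\triangleq\min\Big\{\frac{4a}3,\frac{1+2a}3\Big\}.
\]
The number of arms may grow arbitrarily with $T$. For any fixed number of arms, the same holds with $\Rob$ in place of $\Rad$. Two arms and time reversal attain every such pair.
\end{corollary}
\begin{proof}
Necessity follows from Theorems~\ref{thm:ob} and~\ref{thm:ad}. For sufficiency, note that $\varphi$ is an increasing bijection of $[0,1]$, and let $a'=\varphi^{-1}(b)\le a$. Apply Theorem~\ref{thm:rev} on $\lfloor T/2\rfloor$ rounds with $K=T^{a'+o(1)}$. For both types of adversary, the forward regret is at most $T^{a'+o(1)}$. The backward regret is $T^{b+o(1)}$, where the upper bound comes from Theorem~\ref{thm:ob}.

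Append $N=\lceil T^a/4\rceil$ rounds on which all binary patterns are allowed, and pad to length $T$. These rounds alone have minimax regret between $N/2$ and $N$, as random complementary losses show. The minimax regret of such a product of two classes lies between the maximum and the sum of their minimax regrets. This gives the exponents $a$ and $b$.
\end{proof}

Finally, we answer the question of the introduction.

\begin{corollary}
Let $T\ge9$, and let $W$ be any function of two-armed classes such that $W(\rev\cS)=W(\cS)$ and $\Rob(\cS)\le W(\cS)$ for all $\cS$. Then some class satisfies
\[
W(\cS)\ge\frac{T^{1/6}}{C\log^{3/2}T}\,\Rad(\cS).
\]
On the other hand, $\Rad(\cS)\le U(\cS)\le CT^{1/6}\Rob(\cS)$ for every two-armed class.
\end{corollary}
\begin{proof}
For the class of Theorem~\ref{thm:rev} with $K=\sqrt T$, we have $W(\cS)\ge\Rob(\rev\cS)\ge T^{2/3}/96$. The second claim follows from Lemma~\ref{lem:exp} and Corollary~\ref{cor:ratio}.
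\end{proof}

\begin{remark}
The learners behind Theorems~\ref{thm:ad} and~\ref{thm:rev} come from minimax duality, and we make no claim about their computational cost. We have not optimized the logarithmic factors. For oblivious adversaries and a growing number of arms, the exponent $4/3$ is still sharp, but we do not know whether the factor $M$ in Theorem~\ref{thm:ob} is needed.
\end{remark}

\end{document}
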